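\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Loss}{\textsc{Loss}}
\newcommand{\cl}{\operatorname{cl}}

\title{Conservative classifiers survive label noise: characterizing proper learning with improving agents at near-optimal sample complexity}
\author{Claude}
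\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
People who are evaluated by a published classifier often respond by changing their true features, and a single false positive can then attract a large part of the population. \citet{SS25} showed that, with noiseless labels, a concept class is properly PAC-learnable for every improvement function exactly when it has finite VC-dimension and is \emph{nearly minimally consistent}. Their learner trusts every positive label, so one flipped label can defeat it. We remove the assumption of noiseless labels and prove that the same two conditions characterize learnability under random classification noise, Massart noise, Tsybakov noise, and any other margin condition. For VC-dimension $d$ and noise margin $\gamma$, a single proper learner succeeds for all improvement functions at once from
\[
O\left(\frac{d}{\eps\gamma^2}\left(\log\frac1{\eps\delta}+\log(2d)\log\frac{2d}{\gamma}\right)\right)
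\]
examples. We show that $\Omega\big(\frac{d}{\eps\gamma^2}\log\frac{d}{\eps\delta}\big)$ examples can be necessary, even for improper learners. Without noise, we determine the optimal worst-case sample complexity to be $\Theta\big(\frac1\eps(d+\log\frac1{\eps\delta})\big)$.
\end{abstract}

\section{Introduction}

Consider a lender who learns an approval rule from past loans and then publishes it. Rejected applicants read the rule and change their finances until they meet it. The changes are real, so the lender has no objection as long as every approved profile is creditworthy. But if the rule approves one bad profile that is easy to reach, many applicants may move there, however rare that profile was in the past. The lender's records make this danger hard to avoid, because some borrowers with bad profiles were lucky and repaid.

\citet{ABN25} formalized the first half of this story as \emph{PAC-learning with improvements}. \citet{SS25} then found exactly which concept classes can be properly learned for every improvement function. Their algorithm outputs the least concept consistent with the sample, which has no false positives. This reasoning needs every positive label to be correct. For noisy labels they treat one special case: an improper learner for homogeneous halfspaces, under isotropic log-concave distributions and angular improvement sets.

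We characterize proper learnability with improvements from noisy labels, for arbitrary classes, distributions and improvement functions. The usual remedy for noise, empirical risk minimization, makes false positives rare but does not remove them. One can remove them by giving up every point on which some plausible concept is negative, but this leads to a sample size quadratic in the VC-dimension. Our main technical contribution is a way to remove all false positives with a sample size that is nearly linear in it.

\subsection{Contributions}

Let $d$ be the VC-dimension, $\eps$ the target loss, and $\delta$ the failure probability.

\begin{itemize}
\item \textbf{A characterization under label noise.} In Section~\ref{sec:main} we prove that, under every noise profile, a class is properly learnable with improvements if and only if it has finite VC-dimension and is nearly minimally consistent (Theorem~\ref{thm:main}). The main theorem of \citet{SS25} is the case of zero noise. To our knowledge no characterization was previously known for any nonzero noise.

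\item \textbf{Nearly linear sample complexity.} If labels are flipped with probability at most $\frac{1-\gamma}{2}$, our learner uses $O\big(\frac{d}{\eps\gamma^2}(\log\frac1{\eps\delta}+\log(2d)\log\frac{2d}\gamma)\big)$ examples. It does not need to know the improvement function, and it tolerates noise rates up to $\frac12$ on a region of mass proportional to $\eps$.

\item \textbf{Lower bounds.} In Section~\ref{sec:lower} we show, for $\gamma\le\frac12$, that every class with $d\ge2$ needs $\Omega\big(\frac{d}{\eps\gamma^2}\log\frac d\delta\big)$ examples, and that some learnable class needs $\Omega\big(\frac{d}{\eps\gamma^2}\log\frac d{\eps\delta}\big)$. Our upper bound is therefore worst-case optimal up to a constant once $\log\frac1{\eps\delta}\ge\log(2d)\log\frac{2d}\gamma$. Outside this range a gap of at most $O(\log\frac{2d}\gamma)$ remains.

\item \textbf{The optimal rate without noise.} In Section~\ref{sec:clean} we show that the worst-case noiseless sample complexity is $\Theta\big(\frac1\eps(d+\log\frac1{\eps\delta})\big)$. The proof in \citet{SS25} states a sample size without the $\log\frac1\eps$ term, and we show that this term cannot be dropped.
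\end{itemize}

\subsection{Related work}

The closest works are \citet{ABN25} and \citet{SS25}, which build on learning with one-sided error \citep{Nat87}. Our proofs use ideas from code sparsification \citep{BG25} and from differential privacy \citep{MT07,DFH15}. We credit these where they are used, and Appendix~\ref{app:related} gives further context.

\section{Model}\label{sec:model}

We use the model of \citet{ABN25}. A classifier on the instance space $\cX$ is identified with its set of positive points, so $h\subseteq f$ means that $h$ has no false positives with respect to $f$. The ground truth $f^*$ belongs to a known class $\cH$. An \emph{improvement function} $\Delta$ gives each agent $x$ a set $\Delta(x)\subseteq\cX$ of points that it can reach. Once $h$ is published, the agent ends up somewhere in
\[
\Delta_h(x)=\begin{cases}\Delta(x)\cap h&\text{if }x\notin h\text{ and }\Delta(x)\cap h\ne\emptyset,\\ \{x\}&\text{otherwise.}\end{cases}
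\]
Ties are broken adversarially, so the loss under a distribution $\cD$ is
\[
\Loss_{\cD}(h,f^*)=\cD\{x: h(x')\neq f^*(x')\text{ for some }x'\in\Delta_h(x)\}.
\]
Two bounds hold for every $\Delta$:
\begin{align}
\Loss_\cD(h,f^*)&\le \cD\big(\cX\setminus(h\cap f^*)\big),\label{eq:allpos}\\
\Loss_\cD(h,f^*)&\le \cD(f^*\setminus h)\qquad\text{if }h\subseteq f^*.\label{eq:safe}
\end{align}
Indeed, agents in $h\cap f^*$ stay in place and are classified correctly. If $h\subseteq f^*$, then every agent who moves is also classified correctly.

A \emph{noisy example} is obtained by drawing $x\sim\cD$ and flipping the label $f^*(x)\in\{0,1\}$ with an unknown probability $\eta(x)\le\frac12$. Examples are independent. We call $a(x)=1-2\eta(x)$ the \emph{margin} at $x$.

\begin{definition}
A \emph{noise profile} is a function $\psi:(0,1]\to[0,\infty)$ with $\psi(t)\to0$ as $t\to0$. The pair $(\cD,\eta)$ \emph{obeys} $\psi$ if $\cD\{x:a(x)<t\}\le\psi(t)$ for all $t\in(0,1]$.
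\end{definition}

\noindent The profile $\psi\equiv0$ describes noiseless labels. The profile $\psi(t)=\one[t>\gamma]$ describes Massart noise with margin $\gamma$, which includes random classification noise ($a\equiv\gamma$). The profile $\psi(t)=ct^\kappa$, with $c\ge1$ and $\kappa>0$, describes Tsybakov noise.

\begin{definition}
The class $\cH$ is \emph{properly PAC-learnable with improvements under $\psi$} if for every $\Delta$ and all $\eps,\delta>0$ there are a sample size $m$ and a learner with the following property. For every $f^*\in\cH$ and every $(\cD,\eta)$ obeying $\psi$, the learner maps $m$ noisy examples to some $h\in\cH$, and $\Loss_\cD(h,f^*)\le\eps$ with probability at least $1-\delta$.
\end{definition}

\noindent A learner may toss coins, finitely many almost surely, so on each sample its output has a countably supported distribution. We make the usual measurability assumptions of VC theory, and we do not restrict running time.

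\section{Characterizing proper PAC-learning with improvements under label noise}\label{sec:main}

Our learner first finds a rough classifier $\hat h$ from half of the labels. The possible sets of false positives of $\hat h$ on the other half of the sample turn out to form a union-closed family. We prove a structural result for such families and use it to find a small set that contains \emph{all} of these false positives. The remaining positive points can then be trusted.

\subsection{Nearly minimally consistent classes}

\begin{definition}[\citealp{SS25}]
The class $\cH$ is \emph{nearly minimally consistent} if, whenever a finite labeled sample contains a negative example and is consistent with some member of $\cH$, the members of $\cH$ consistent with it have a least element under inclusion.
\end{definition}

\noindent Examples include axis-parallel boxes together with the empty set, complements of open intervals, and the class $\cH_d$ of all subsets of $\mathbb N$ with at most $d$ elements. We use the definition through the following consequence.

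\begin{lemma}\label{lem:meet}
Let $\cH$ be nearly minimally consistent, let $F\subseteq\cX$ be finite, and let $h,h'\in\cH$ have a common negative point. Then some $g\in\cH$ satisfies $g\subseteq h\cap h'$ and $g\cap F=h\cap h'\cap F$.
\end{lemma}

\begin{proof}
Take the least concept that contains $h\cap h'\cap F$ and omits the common negative point. Both $h$ and $h'$ meet these constraints, so both contain it.
\end{proof}

We also need two classical facts about a set family of VC-dimension at most $d$ \citep[see][Sections 3 and 5.1]{BBL05}. By Sauer's lemma it has at most $(n+1)^d$ traces on $n$ points, and at most $(en/d)^d$ if $n\ge d\ge1$. By the relative deviation bound of Vapnik and Chervonenkis, with probability at least $1-\delta'$ over $x_1,\dots,x_n$ drawn i.i.d.\ from $\cD$, every set $A$ in the family satisfies
\begin{equation}\label{eq:vc}
n\,\cD(A)\le 2\,|\{i:x_i\in A\}|+4\big(d\ln(2n+1)+\ln(4/\delta')\big).
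\end{equation}

\subsection{Certificates in union-closed families}

Fix $d\ge1$. A \emph{$d$-family} is a family $\cK$ of subsets of a finite set $\Omega$ that contains $\emptyset$, is closed under unions, and has VC-dimension at most $d$. We write $N=|\Omega|$. For any $A\subseteq\Omega$, the family $\cK-A=\{K\setminus A:K\in\cK\}$ is again a $d$-family. The first lemma appears in \citet[Lemma 3.3]{BG25}.

\begin{lemma}\label{lem:small}
The members of size at most $s$ in a $d$-family cover at most $ds$ points.
\end{lemma}

\begin{proof}
Among these members, choose a minimal subfamily with the same union. Each chosen set has a point that lies in no other chosen set. Unions of chosen sets shatter these points, so at most $d$ sets were chosen.
\end{proof}

We want to set aside far fewer than $ds$ points. In exchange we allow a member to go uncovered, provided that it contains a large subset from a short list. We call such a subset a \emph{certificate}. The next two lemmas follow the strategy of \citet{BG25}, who take unions of independent members and then apply the minimax theorem. In place of their entropy inequality we use a decomposition into shattered cubes.

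\begin{lemma}\label{lem:list}
Let $\theta>0$, and let $\mu$ be a distribution on a $d$-family $\cK$ with $\mu\{K:z\in K\}\le\theta$ for every $z\in\Omega$. Then some $\cL\subseteq\cK$ with $|\cL|\le(N+1)^{1024d\theta}$ has $\mu(\cL)\ge\frac12$.
\end{lemma}

\begin{proof}
Let $k=\lfloor1024d\theta\rfloor+1$. A \emph{cube} consists of a set $Z$ of $k$ points and $2^k$ members of $\cK$ with distinct traces on $Z$. Start from the measure $\mu$. While its support contains the members of a cube, subtract the largest multiple of the uniform measure on these members that leaves a nonnegative measure. The support shrinks at each step, so the process ends. The final support $\cL$ shatters no $k$ points, so $|\cL|\le(N+1)^{k-1}$. We are done if the remaining mass is at least $\frac12$.

Suppose it is not. After normalization, the subtracted measure is a mixture $\mu'\le2\mu$ of uniform distributions on cubes. Draw $t=\lceil1/(16\theta)\rceil$ cubes independently from the mixture. Let $Z_j$ be the point set of the $j$th cube, and let $K_j$ be an independent uniform member of that cube. There are $r=tk>64d$ pairs $(j,z)$ with $z\in Z_j$. Define two binary strings indexed by these pairs:
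\[
u_{j,z}=\one[z\in K_j],\qquad v_{j,z}=\one[z\in K_1\cup\dots\cup K_t].
\]
They differ at $(j,z)$ only if $z\in K_i$ for some $i\ne j$. Such a $K_i$ has law $\mu'$ and is independent of $Z_j$. The expected Hamming distance is thus at most $r(t-1)\cdot2\theta\le r/8$. By Markov's inequality, the distance is at most $r/4$ with probability at least $\frac12$.

Now condition on the cubes. The string $u$ is uniform on $\{0,1\}^r$, so by Hoeffding's inequality it is within distance $r/4$ of any fixed string with probability at most $e^{-r/8}$. Since $K_1\cup\dots\cup K_t\in\cK$, the string $v$ takes at most $(er/d)^d$ values. Hence the distance is at most $r/4$ with probability at most $(er/d)^de^{-r/8}\le(64e^{-7})^d<\frac12$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:scale}
Let $\cK$ be a $d$-family on $N\ge1$ points, and let $s,q>0$. There are a set $I$ with $|I|\le2^{13}d\ln(N+1)/q$ and a family $\cG$ of at most $3Ne^{qs}$ subsets of members of $\cK$, each of size greater than $s/4$, such that every $K\in\cK$ with $|K|\le s$ and $|K\setminus I|>s/2$ contains a member of $\cG$.
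\end{lemma}

\begin{proof}
Let $\theta=qs/(1024d\ln(N+1))$. Call a pair $(I',\cL)$ \emph{admissible} if $|I'|\le s/\theta$, $\cL\subseteq\cK-I'$ and $|\cL|\le e^{qs}$. Say that it \emph{catches} $K$ if $K\setminus I'\in\cL$.

Consider any random member $K$ of size at most $s$. The set $I'=\{z:\bP[z\in K]>\theta\}$ has at most $s/\theta$ points. Applying Lemma~\ref{lem:list} to the law of $K\setminus I'$ gives an admissible pair that catches $K$ with probability at least $\frac12$. By the minimax theorem for finite games, there is a random admissible pair $(I',\cL)$ that catches each fixed member of size at most $s$ with probability at least $\frac12$.

For this random pair let $I=\{z:\bP[z\in I']>\frac18\}$. Then $|I|\le8s/\theta$, as required. Fix $K\in\cK$ with $|K|\le s$ and $|K\setminus I|>s/2$. By Markov's inequality, $I'$ covers half or more of $K\setminus I$ with probability at most $\frac14$. So with probability at least $\frac14$, the set $K\setminus I'$ belongs to $\cL$ and has size greater than $s/4$.

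Draw $3N$ independent pairs, and let $\cG$ consist of all sets of size greater than $s/4$ in their lists. The probability that this fails for some $K$ is at most $2^N(3/4)^{3N}<1$.
\end{proof}

Applying this lemma at successively smaller scales gives the structure we need.

\begin{proposition}\label{prop:cert}
Let $\cK$ be a $d$-family. Let $1\le b\le w$ and $p>0$ satisfy $pb\ge2\ln(6dw^2)$, and put
\begin{equation}\label{eq:R}
R=4db+\frac{2^{16}d}{p}\,\ln(dw+1)\,\log_2\frac wb.
\end{equation}
There are a set $J$ with $|J|\le R$ and a family $\cG$ of subsets of members of $\cK$ such that:
\begin{enumerate}
\item[(a)] every $G\in\cG$ has $|G|>b$, and $\sum_{G\in\cG}e^{-p|G|}\le\frac12$;
\item[(b)] every $K\in\cK$ with $|K|\le w$ is contained in $J$ or contains a member of $\cG$.
\end{enumerate}
\end{proposition}

\begin{proof}
Replace $\cK$ by its traces on the union of its members of size at most $w$. Those members are unchanged, and now $N\le dw$ by Lemma~\ref{lem:small}. The case $N=0$ is trivial.

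Let $s_j=w/2^j$, and let $T\ge0$ be the least integer with $s_T\le4b$. Then $T\le\log_2(w/b)\le w$. For $j=0,\dots,T-1$ in turn, apply Lemma~\ref{lem:scale} to $\cK-(I_0\cup\dots\cup I_{j-1})$ with $s=s_j$ and $q=p/8$, obtaining $I_j$ and $\cG_j$. Let $I_T$ be the union of the members of $\cK-(I_0\cup\dots\cup I_{T-1})$ of size at most $4b$. Set $J=I_0\cup\dots\cup I_T$ and $\cG=\bigcup_{j<T}\cG_j$. Lemmas~\ref{lem:small} and~\ref{lem:scale} give $|J|\le R$.

Each set in $\cG_j$ has size greater than $s_j/4>b$, and
\[
\sum_{G\in\cG}e^{-p|G|}\le\sum_{j<T}3Ne^{ps_j/8-ps_j/4}\le3dw^2e^{-pb/2}\le\tfrac12.
\]
This proves (a). For (b), suppose that $|K|\le w$ and that $K$ contains no member of $\cG$. By induction, $|K\setminus(I_0\cup\dots\cup I_{j-1})|\le s_j$ for all $j\le T$. Taking $j=T$ gives $K\subseteq J$.
\end{proof}

\subsection{Removing every false positive}

Suppose that an unknown member $K^*$ of a $d$-family is to be covered. For each $z\in\Omega$ we observe a score $Y_z$, which has positive mean when $z\in K^*$. Write $Y(A)=\sum_{z\in A}Y_z$.

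If $K^*\not\subseteq J$, then $K^*$ contains a certificate, and that certificate is likely to have a high score. This suggests removing high-scoring certificates one after another. The danger is overfitting: the earlier choices may remove exactly the high-scoring points of $K^*$, leaving a remainder that cannot be detected. Algorithm~\ref{alg:filter} avoids this by sampling the entire sequence of removals in one step, using the exponential mechanism of \citet{MT07}.

\begin{algorithm}[ht]
\caption{Certificate filter}\label{alg:filter}
\textbf{Input}: A $d$-family $\cK$ on $\Omega$, scores $(Y_z)_{z\in\Omega}$, parameters $\alpha,b,w$
\begin{algorithmic}[1]
\STATE Set $\beta=\alpha/5$ and $p=2\alpha^2/25$.
\STATE For each $A\subseteq\Omega$, fix $J(A)$ and $\cG(A)$ by applying Proposition~\ref{prop:cert} to $\cK-A$, without looking at the scores.
\STATE Call a sequence $v=(G_1,\dots,G_k)$, with $k\ge0$, a \emph{path} if $G_i\in\cG(G_1\cup\dots\cup G_{i-1})$ for all $i$. Let $A_v=G_1\cup\dots\cup G_k$.
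\STATE Draw a path $v$ with probability $\pi_v=e^{\beta Y(A_v)}/W$, where $W=\sum_ue^{\beta Y(A_u)}$ sums over all paths.
\end{algorithmic}
\textbf{Output}: $U=A_v\cup J(A_v)$
\end{algorithm}

\noindent The sets in a path are nonempty and disjoint, so there are finitely many paths.

\begin{theorem}\label{thm:filter}
Let $\alpha>0$, and let $b$, $w$ and $p=2\alpha^2/25$ satisfy the assumptions of Proposition~\ref{prop:cert}. Let $K^*\in\cK$ have $|K^*|\le w$. Suppose that the scores are independent, that each lies in an interval of length $2$, and that
\begin{equation}\label{eq:drift}
\bE Y_z\ge\alpha\quad\text{for all }z\in K^*,\qquad\bE Y(A)\le4\alpha w-\alpha|A|\quad\text{for all }A\subseteq\Omega.
\end{equation}
Then, with probability at least $1-3e^{-\alpha^2b/10}$, the output of Algorithm~\ref{alg:filter} satisfies $K^*\subseteq U$ and $|U|\le9w+R$.
\end{theorem}

\begin{proof}
The idea is that a path which fails to cover $K^*$ can be extended by a certificate inside $K^*$. The extension is typically much heavier than the path itself, so failing paths carry little weight. Throughout we use Hoeffding's lemma: $\xi_z=Y_z-\bE Y_z$ satisfies $\bE e^{t\xi_z}\le e^{t^2/2}$ for all real $t$.

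\medskip\noindent\textbf{The output is small.} By Proposition~\ref{prop:cert}(a), the paths of length $k$ contribute at most $2^{-k}$ to $\sum_ve^{-p|A_v|}$. This sum is therefore at most $2$. The empty path gives $W\ge1$, so by \eqref{eq:drift},
\[
\bE\pi_v\le\bE e^{\beta Y(A_v)}\le\exp\left(4\alpha\beta w-\Big(\alpha\beta-\frac{\beta^2}2\Big)|A_v|\right)=e^{-p|A_v|}\exp\left(\frac{\alpha^2}{10}\big(8w-|A_v|\big)\right).
\]
Summing over paths, we get $|A_v|>9w$ with probability at most $2e^{-\alpha^2w/10}\le2e^{-\alpha^2b/10}$.

\medskip\noindent\textbf{The output contains $K^*$.} Call $v$ \emph{bad} if $K^*\not\subseteq A_v\cup J(A_v)$. For each bad $v$, Proposition~\ref{prop:cert}(b) lets us fix $G_v\in\cG(A_v)$ with $G_v\subseteq K^*\setminus A_v$. None of this depends on the scores. Appending $G_v$ to $v$ gives a path, and distinct bad paths have distinct extensions. Hence, for all values of the scores,
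\begin{equation}\label{eq:up}
\sum_{v\text{ bad}}\pi_v\,e^{\beta Y(G_v)}\le1.
\end{equation}
We claim that each bad $v$ also satisfies
\begin{equation}\label{eq:down}
\bE\big[\pi_v\,e^{-\beta Y(G_v)}\big]\le e^{-\alpha^2b/10}\,\bE\pi_v.
\end{equation}

Write $G=G_v$, and condition on the scores outside $G$. This fixes the numerator of $\pi_v$, because $G\cap A_v=\emptyset$. The denominator becomes
\[
W=\sum_uc_u\exp\Big(\beta\sum_{z\in G\cap A_u}\xi_z\Big)
\]
with constants $c_u>0$. Let $\overline W=\sum_uc_u$, and for $z\in G$ let $q_z=\sum_{u:z\in A_u}c_u/\overline W\in[0,1]$. Jensen's inequality gives $W\ge\overline W\exp(\beta\sum_{z\in G}q_z\xi_z)$. Since $\bE Y(G)\ge\alpha|G|$, we obtain
\[
\bE\left[\frac{e^{-\beta Y(G)}}W\right]\le\frac{e^{-\alpha\beta|G|}}{\overline W}\;\bE\exp\Big(-\beta\sum_{z\in G}(1+q_z)\xi_z\Big)\le\frac{e^{(2\beta^2-\alpha\beta)|G|}}{\overline W}.
\]
On the other hand, $\bE[1/W]\ge1/\bE W\ge e^{-\beta^2|G|/2}/\overline W$. The ratio of the two expectations is thus at most $e^{(5\beta^2/2-\alpha\beta)|G|}=e^{-\alpha^2|G|/10}$, and $|G|>b$. Multiplying by the numerator and averaging over the scores outside $G$ proves \eqref{eq:down}.

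Let $\rho=\bE\sum_{v\text{ bad}}\pi_v$ be the probability of drawing a bad path. By Cauchy--Schwarz, \eqref{eq:up} and \eqref{eq:down},
\[
\rho^2\le\bE\Big[\sum_{v\text{ bad}}\pi_ve^{\beta Y(G_v)}\Big]\cdot\bE\Big[\sum_{v\text{ bad}}\pi_ve^{-\beta Y(G_v)}\Big]\le e^{-\alpha^2b/10}\rho.
\]
So $\rho\le e^{-\alpha^2b/10}$, and a union bound completes the proof.
\end{proof}

\subsection{Our characterization}

We can now state and prove our main result.

\begin{theorem}\label{thm:main}
For every noise profile $\psi$, a class $\cH$ is properly PAC-learnable with improvements under $\psi$ if and only if it has finite VC-dimension and is nearly minimally consistent.

Quantitatively, let $\cH$ be nearly minimally consistent with VC-dimension at most $d$, where $d\ge1$. Let $\eps,\delta\in(0,\frac12]$ and $\gamma\in(0,1]$. Algorithm~\ref{alg:main} uses
\[
m=O\left(\frac{d}{\eps\gamma^2}\left(\log\frac1{\eps\delta}+\log(2d)\log\frac{2d}{\gamma}\right)\right)
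\]
noisy examples. For every $f^*\in\cH$ and every $(\cD,\eta)$ with $\cD\{x:a(x)<\gamma\}\le\eps/2000$, with probability at least $1-\delta$ its output $h\in\cH$ satisfies $\Loss_\cD(h,f^*)\le\eps$ for all improvement functions simultaneously.
\end{theorem}

\noindent For a sufficiently large absolute constant $C$, the parameters of the algorithm are
\begin{equation}\label{eq:params}
\begin{gathered}
L=\ln\frac{2d}{\eps\delta\gamma},\qquad\Lambda=L+\ln(2d)\ln\frac{2d}\gamma,\\
\alpha=\frac\gamma2,\qquad b=\frac{CL}{\gamma^2},\qquad w=\frac{Cd\Lambda}{\gamma^2},\qquad m=\left\lceil\frac{200w}\eps\right\rceil.
\end{gathered}
\end{equation}

\begin{algorithm}[ht]
\caption{Proper learning with improvements from noisy labels}\label{alg:main}
\textbf{Input}: Noisy examples $(x_1,y_1),\dots,(x_m,y_m)$ and the parameters \eqref{eq:params}
\begin{algorithmic}[1]
\STATE Assign each index $i\in[m]$ to $Q_1$ or $Q_2$ by an independent fair coin.
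\STATE Using only the examples in $Q_1$, choose $\hat h\in\cH$ with the fewest errors on them.
\IF{at most $w$ indices $i\in[m]$ have $x_i\notin\hat h$}
\STATE \textbf{Output}: $\hat h$
\ELSE
\STATE Let $x_-$ be the first sample point outside $\hat h$, and let $\Omega=\{i\in Q_2:x_i\in\hat h\}$.
\STATE Let $\cK$ consist of the sets $\{i\in\Omega:x_i\notin g\}$ for $g\in\cH$ with $x_-\notin g$.
\STATE Obtain $U$ from Algorithm~\ref{alg:filter} with scores $Y_i=1-2y_i+\alpha$.
\STATE \textbf{Output}: The least $h\in\cH$ that contains $\{x_i:i\in\Omega\setminus U\}$ and omits $x_-$
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{proof}
We first prove the quantitative statement. It implies sufficiency, because every profile has some $\gamma$ with $\psi(\gamma)\le\eps/2000$.

The family $\cK$ is a $d$-family: it contains $\emptyset$ because of $\hat h$, it is closed under unions by Lemma~\ref{lem:meet}, and its VC-dimension is at most that of $\cH$. The least concept in the last step exists because $\hat h$ meets the constraints.

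\medskip\noindent\textbf{Step 1: the parameters.} Let $p=2\alpha^2/25=\gamma^2/50$, and let $R$ be as in \eqref{eq:R}. Clearly $1\le b\le w$. We claim that for large $C$,
\begin{equation}\label{eq:checks}
pb\ge2\ln(6dw^2),\qquad d\ln(2m+1)+\ln\frac{32}\delta\le\frac{\gamma^2w}{32},\qquad 3e^{-\alpha^2b/10}\le\frac\delta8,\qquad R\le5w.
\end{equation}
We have $L>2$ and $L\le\Lambda\le2dL$. Hence $w/b\le2d^2$ and, with implied constants independent of $C$,
\[
\ln(6dw^2)=O\big(\ln C+\ln(2d/\gamma)+\ln L\big),\qquad\ln(2m+1)=O(\ln C+L).
\]
The first three claims follow, since $pb=CL/50$, $\gamma^2w\ge CdL$ and $\alpha^2b=CL/4$. For the last claim, note that $4db\le4w$. Also $\ln(2d)\ln L\le\ln^2(2d)+\ln^2L\le\Lambda$. The second term of $R$ is therefore $O(d\Lambda\gamma^{-2}\ln C)$, which is at most $w$ for large $C$.

\medskip\noindent\textbf{Step 2: the rough classifier.} Write $a_i=a(x_i)$ and $a(B)=\sum_{i\in B}a_i$. Call an index $i$ \emph{weak} if $a_i<\gamma$. The expected number of weak indices is at most $\eps m/2000\le w/8$. By a Chernoff bound, there are more than $w/2$ of them with probability at most $e^{(e-1)w/8-w/2}\le\delta/8$. Condition on points $x_1,\dots,x_m$ with at most $w/2$ weak indices. Then every $B\subseteq[m]$ satisfies
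\begin{equation}\label{eq:size}
|B|\le a(B)/\gamma+w/2.
\end{equation}

There are at most $(m+1)^d$ sets of the form $B=\{i\in[m]:g(x_i)\ne f^*(x_i)\}$ with $g\in\cH$. Fix one with $a(B)>\gamma w/2$, so that $|B|\le2a(B)/\gamma$. On $Q_1$, the number of errors of $g$ minus that of $f^*$ is a sum over $i\in B$ of independent variables in $[-1,1]$ with means $a_i/2$. Here the randomness is that of the coins and the labels. By Hoeffding's inequality, the sum is nonpositive with probability at most
\[
\exp\left(-\frac{a(B)^2}{8|B|}\right)\le e^{-\gamma a(B)/16}\le e^{-\gamma^2w/32}.
\]
A union bound, together with \eqref{eq:checks} and \eqref{eq:size}, shows that except with probability $\delta/8$ the set $\hat B=\{i\in[m]:\hat h(x_i)\ne f^*(x_i)\}$ satisfies
\begin{equation}\label{eq:rough}
a(\hat B)\le\gamma w/2\qquad\text{and}\qquad|\hat B|\le w.
\end{equation}

\medskip\noindent\textbf{Step 3: the filter.} Condition on all the points, on the coins, and on the labels in $Q_1$. This determines $\hat h$ and $\cK$, and it leaves the labels in $Q_2$ independent with their original conditional laws. Assume that the conclusions of Step 2 hold and that the algorithm takes its second branch.

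More than $w\ge|\hat B|$ indices are negative under $\hat h$, so $\hat h$ and $f^*$ have a common negative point. By Lemma~\ref{lem:meet}, some $g^*\in\cH$ is contained in $\hat h\cap f^*$ and agrees with $\hat h\cap f^*$ on the sample. In particular $x_-\notin g^*$, whether or not $x_-$ is truly negative. It follows that
\[
K^*=\{i\in\Omega:x_i\notin f^*\}=\hat B\cap\Omega
\]
belongs to $\cK$ and has size at most $w$.

We have $\bE Y_i=\alpha+a_i\ge\alpha$ for $i\in K^*$, and $\bE Y_i=\alpha-a_i$ for $i\in\Omega\setminus K^*$. Outside $K^*$, the quantity $\bE Y_i+\alpha=\gamma-a_i$ is at most $\gamma$, and it is positive only at weak indices. Thus for every $A\subseteq\Omega$,
\[
\bE Y(A)+\alpha|A|\le a(K^*)+\gamma|K^*|+\gamma w/2\le2\gamma w=4\alpha w.
\]
This verifies \eqref{eq:drift}. By Theorem~\ref{thm:filter} and \eqref{eq:checks}, except with probability $\delta/8$ we have $K^*\subseteq U$ and $|U|\le14w$.

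On this event $g^*$ contains $\{x_i:i\in\Omega\setminus U\}$ and omits $x_-$. The output is the least such concept, so $h\subseteq g^*\subseteq f^*$. Moreover, every $i\in Q_2$ with $x_i\in f^*\setminus h$ lies in $\hat B\cup U$, so there are at most $15w$ such indices.

\medskip\noindent\textbf{Step 4: generalization.} We now drop all conditioning. The event $|Q_2|<m/4$ has probability at most $e^{-m/8}\le\delta/8$. Apply \eqref{eq:vc} with $\delta'=\delta/8$ twice: to the family $\{\cX\setminus(g\cap f^*):g\in\cH\}$ on the whole sample, and to the family $\{f^*\setminus g:g\in\cH\}$ on the points of $Q_2$, which are i.i.d.\ given the coins. Both families have VC-dimension at most $d$, and by \eqref{eq:checks} the last term of \eqref{eq:vc} is at most $w$. The six failure events listed so far have total probability below $\delta$. Outside them there are two cases.
\begin{itemize}
\item \textbf{Case 1:} the algorithm takes its first branch. At most $w+|\hat B|\le2w$ sample points lie outside $\hat h\cap f^*$. By \eqref{eq:allpos}, the loss is at most $5w/m\le\eps$.
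\item \textbf{Case 2:} the algorithm takes its second branch. By Step 3 and \eqref{eq:safe}, the loss is at most $\cD(f^*\setminus h)\le31w/|Q_2|\le124w/m\le\eps$.
\end{itemize}
Neither bound depends on $\Delta$. This proves the quantitative statement.

\medskip\noindent\textbf{Necessity.} Noiseless labels obey every profile, so we may take $\eta\equiv0$. We use the hard instances of \citet{SS25}, with an additional argument to cover randomized learners. For $\Delta(x)=\{x\}$ the problem is ordinary PAC-learning, so the VC-dimension must be finite.

Next, take a realizable labeled sample on $k$ distinct points that includes a negative point $x_-$. Let $V$ be the set of concepts consistent with it. Let $\cD$ be uniform on the $k$ points, let $\Delta(x_-)=\cX$, and let $\Delta(x)=\{x\}$ elsewhere. If $g\in\cH$ has loss less than $1/k$ against $f\in V$, then none of the $k$ agents is misclassified. This forces $g\in V$ and $g\subseteq f$.

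Run a proper learner with $\eps=1/(2k)$ and $\delta=1/3$. Its output has a countably supported law $\lambda$, which is the same for all targets in $V$. Hence
\[
\lambda\{g\in V:g\subseteq f\}\ge\tfrac23\qquad\text{for every }f\in V.
\]
Any two of these sets intersect. So any two members of $V$, and by induction any finitely many, have a common lower bound in $V$. Choose a finite $F\subseteq V$ with $\lambda(V\setminus F)<\frac23$. If $V$ had no least element, then for each $g\in F$ there would be $f_g\in V$ with $g\not\subseteq f_g$. A common lower bound $f\in V$ of the $f_g$ would contain no member of $F$, contradicting the display. Thus $V$ has a least element, and $\cH$ is nearly minimally consistent.
\end{proof}

\subsection{Discussion}

Under Massart noise with rates at most $\nu<\frac12$, Theorem~\ref{thm:main} applies with $\gamma=1-2\nu$. Under Tsybakov noise with fixed $c$ and $\kappa$, the choice $\gamma=(\eps/(2000c))^{1/\kappa}$ gives the sample size
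\begin{equation}\label{eq:tsy}
O\left(\frac{d}{\eps^{1+2/\kappa}}\left(\log\frac1\delta+\log(2d)\log\frac{2d}\eps\right)\right).
\end{equation}

We measure the loss against the true labels. In their result on halfspaces, \citet{SS25} measure it against a fresh noisy label at the agent's destination. Under random classification noise of rate $\nu$, that loss has expectation $\nu+(1-2\nu)\Loss_\cD(h,f^*)$. Our classifier is then within $(1-2\nu)\eps$ of the Bayes error $\nu$ for every $\Delta$.

The filter is what makes the bound nearly linear in $d$. One could instead let $U$ be the union of all members of $\cK$ of size at most $w$. Lemma~\ref{lem:small} bounds this set by $dw$ rather than $14w$, and that bound is attained by the unions of $d$ disjoint sets of size $w$.

\section{Sample complexity lower bounds}\label{sec:lower}

We now show that little can be gained over Theorem~\ref{thm:main}, even by improper learners that know $\Delta$, $\cD$ and the noise rates. All of our bounds come from one construction, in which a common negative agent can reach many rare points.

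\begin{lemma}\label{lem:lower}
Let $1\le k\le M$ be integers, and let $0<\eps\le k/(4M)$, $0<\delta\le\frac1{64}$ and $0<\gamma\le\frac12$. Let $x_0,\dots,x_M$ be distinct points. Suppose that for every $T\subseteq[M]$ of size $k-1$ or $k$, some $f_T\in\cH$ has trace $\{x_i:i\in T\}$ on these points. Give each of $x_1,\dots,x_M$ mass $2\eps/k$ and margin $\gamma$, and give $x_0$ the remaining mass and any fixed margin. Let $\Delta(x_0)=\{x_0,\dots,x_M\}$, and let $\Delta(x)=\{x\}$ elsewhere. Any learner that has loss at most $\eps$ with probability at least $1-\delta$ for every target $f_T$ needs
\[
m\ge\frac{k}{48\eps\gamma^2}\ln\frac{M-k+1}{\delta}.
\]
\end{lemma}

\begin{proof}
Let $h$ be the output, and let $\hat T=\{i\in[M]:x_i\in h\}$. The point $x_0$ has mass at least $\frac12>\eps$, so success on $f_T$ forces $\hat T\subseteq T$. The other agents cannot move, so success also forces $|T\setminus\hat T|\le k/2$.

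Draw a uniform pair $(T,i)$ with $|T|=k$ and $i\in T$. Let $\bP_1$ be the joint law of $(T,i,\hat T)$ when the target is $f_T$, and let $\bP_0$ be its law when the target is $f_{T\setminus\{i\}}$. Consider the event $E=\{i\in\hat T\subseteq T\}$.

Under $\bP_1$, the index $i$ is uniform in $T$ given $T$ and $\hat T$. Hence $\bP_1[E]\ge(1-\delta)/2\ge\frac13$. Under $\bP_0$, put $T'=T\setminus\{i\}$. Given $T'$ and $\hat T$, the index $i$ is uniform outside $T'$. The event $E$ requires $\hat T\setminus T'=\{i\}$, which means that the learner has failed and which holds for at most one $i$. Hence $\bP_0[E]\le e^{-\ell}$, where $\ell=\ln\frac{M-k+1}\delta\ge6\ln2$.

Given $(T,i)$, the two laws of a noisy example differ only in the label of $x_i$. Their Kullback--Leibler divergence is $\frac{2\eps}k\gamma\ln\frac{1+\gamma}{1-\gamma}\le8\eps\gamma^2/k$. The chain rule and the data processing inequality give
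\[
\frac{8m\eps\gamma^2}k\ge\mathrm{KL}(\bP_1\|\bP_0)\ge\bP_1[E]\ln\frac1{\bP_0[E]}-\ln2\ge\frac\ell3-\ln2\ge\frac\ell6.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\eps\le\frac18$, $\delta\le\frac1{64}$ and $\gamma\le\frac12$. In each of the following cases there is an improvement function for which every learner, proper or not, needs the stated number of examples.
\begin{enumerate}
\item[(a)] For the nearly minimally consistent class $\cH_d$, under random classification noise with margin $\gamma$, the number is $\Omega\big(\frac d{\eps\gamma^2}\log\frac d{\eps\delta}\big)$.
\item[(b)] For every class of VC-dimension $d\ge2$, under the same noise, it is $\Omega\big(\frac d{\eps\gamma^2}\log\frac d\delta\big)$.
\item[(c)] For every class of VC-dimension $d\ge2$, under Tsybakov noise with fixed $c,\kappa$ and with $\eps\le2^{-\kappa-2}$, it is $\Omega\big(d\,\eps^{-1-2/\kappa}\log\frac d\delta\big)$.
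\end{enumerate}
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:lower}. For (a), take $k=d$ and $M=\lfloor d/(4\eps)\rfloor$, so that $M-k+1\ge d/(8\eps)$. For (b), take a shattered set $x_0,\dots,x_M$ with $M=d-1$, and let $k=\lceil M/2\rceil$. Then $k\ge d/4$ and $M-k+1\ge d/2$. For (c), use the instance of (b) with margin $1$ at $x_0$ and margin $\gamma=(4\eps)^{1/\kappa}\le\frac12$ elsewhere. The noisy points have total mass at most $4\eps=\gamma^\kappa$, so this instance obeys $\psi(t)=ct^\kappa$.
\end{proof}

\noindent Parts (b) and (c) show that Theorem~\ref{thm:main} and \eqref{eq:tsy} are tight up to logarithmic factors for \emph{every} learnable class with $d\ge2$. They also show a difference from standard PAC-learning under Massart noise, where $d$ and $\log\frac1\delta$ enter additively \citep{BBL05}. With improving agents they multiply, because each accepted region must be confirmed separately with high confidence.

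\section{The optimal rate without noise}\label{sec:clean}

The algorithm of \citet{SS25} returns the least consistent concept if the sample has a negative example, and any consistent concept otherwise. The general bound for consistent learners gives it a sample size of $O\big(\frac1\eps(d\log\frac1\eps+\log\frac1\delta)\big)$ \citep{BEHW89}. We show that $\log\frac1\eps$ is needed, but only as an additive term.

\begin{theorem}\label{thm:clean}
Suppose that labels are noiseless, and let $d\ge1$ and $\eps,\delta\le\frac1{100}$. For every nearly minimally consistent class of VC-dimension at most $d$, the algorithm above has loss at most $\eps$ for all $\Delta$, with probability at least $1-\delta$, from
\[
m=O\left(\frac1\eps\left(d+\log\frac1{\eps\delta}\right)\right)
\]
examples. Conversely, for all such $d,\eps,\delta$ there is such a class on which every proper learner needs this many examples, up to a constant factor.
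\end{theorem}

\begin{proof}
For $x\in\cX$ and finite $P\subseteq\cX$, let $V_x(P)=\{h\in\cH:P\subseteq h,\ x\notin h\}$. Let $\cl_x(P)$ be the intersection of the members of $V_x(P)$, or $\cX$ if there are none. Take a minimal $P_0\subseteq P$ with $V_x(P_0)=V_x(P)$. By minimality, for each $z\in P_0$ some concept omits $x$ and has trace $P_0\setminus\{z\}$ on $P_0$. By Lemma~\ref{lem:meet}, every proper subset of $P_0$ is then a trace of $\cH$. Hence $|P_0|\le k$, where $k=d+1$.

Now let $P$ be the set of positive sample points. Call $x$ \emph{exposed} if $\cD(f^*\setminus\cl_x(P))>\eps/2$. To bound the probability that a fixed $x$ is exposed, we use the block argument of \citet{BHMZ20}. Take $m$ divisible by $2k$, and split the sample into $2k$ equal blocks. Some $k$ blocks contain $P_0$, so the set $P'$ of their positive points has $\cl_x(P')=\cl_x(P)\supseteq P$. The other $m/2$ points then avoid $f^*\setminus\cl_x(P')$. A union bound over the choice of $k$ blocks shows that $x$ is exposed with probability at most $4^ke^{-\eps m/4}$.

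By Fubini's theorem and Markov's inequality, the exposed points have mass greater than $\eps/2$ with probability at most $\frac2\eps4^ke^{-\eps m/4}$. This is at most $\delta/2$ for a suitable $m$ of the stated order. If a consistent $h\in\cH$ has $\cD(f^*\setminus h)>\eps/2$, then every $x\in f^*\setminus h$ is exposed, since $\cl_x(P)\subseteq h$. So with probability at least $1-\delta/2$, every consistent $h$ has $\cD(f^*\setminus h)\le\eps/2$.

If $\cD(\cX\setminus f^*)\le\eps/2$, the upper bound now follows from \eqref{eq:allpos}. Otherwise the sample contains a negative example, except with probability $e^{-\eps m/2}\le\delta/2$. The output is then contained in $f^*$, and \eqref{eq:safe} applies.

For the converse, let $\Delta(x)=\{x\}$. The classical PAC lower bound $\Omega\big(\frac1\eps(d+\log\frac1\delta)\big)$ \citep{BEHW89,EHKV89} applies to $\cH_d$. It remains to find a class that needs $\Omega(\frac1\eps\log\frac1\eps)$ examples, since we may then take the harder of the two classes. We use the coupon-collector argument for proper learners \citep[see][]{BHMZ20}.

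Let $n=\lfloor1/\eps\rfloor-1$, let $\cX=[n+1]$, and let $\cH=\{\cX\setminus\{i\}:i\in\cX\}$. This class has VC-dimension $1$. It is nearly minimally consistent because one negative example determines the concept. Choose $i$ uniformly, let $f^*=\cX\setminus\{i\}$, and let $\cD$ be uniform on $f^*$. Every other concept has loss $1/n>\eps$, so a proper learner must identify $i$.

Let $u$ be the number of points of $f^*$ missing from the sample. If $m\le\frac14n\ln n$, then $\bE u\ge ne^{-2m/n}\ge\sqrt n$. The events that individual points are missing are pairwise negatively correlated, so $\operatorname{Var}u\le\bE u$. Chebyshev's inequality gives $\bP[u=0]\le1/\sqrt n\le\frac12$. Given the sample, $i$ is uniform among the $u+1$ unseen points. The learner therefore fails with probability at least $\frac14>\delta$.
\end{proof}

\section{Conclusion}

Label noise does not change which classes can be properly learned for all improvement functions. It does change how they must be learned, since the learner has to decide which positive examples to trust. It also changes the price of confidence, from $\log\frac1\delta$ to $d\log\frac1\delta$.

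We leave two questions open. The first is whether the term $\log(2d)\log\frac{2d}\gamma$ in Theorem~\ref{thm:main} can be replaced by $\log d$, which would match Theorem~\ref{thm:lower}(a) throughout its range. The second is whether a comparable sample size can be achieved efficiently, for instance with an oracle for empirical risk minimization.

\appendix
\section{Additional related work}\label{app:related}

\begin{itemize}
\item \textbf{Learning with improvements.} \citet{ABN25} showed that intersection-closed classes of finite VC-dimension are learnable from noiseless labels for every improvement function. The notion of a nearly minimally consistent class, the noiseless characterization, and the separate treatment of almost entirely positive populations are due to \citet{SS25}. Their theorem on noisy halfspaces attains exactly the Bayes error for one family of improvement functions, and it is not implied by ours. \citet{AB26} characterize the realizable online version of the problem.

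\item \textbf{One-sided and reliable learning.} Outputting the least consistent concept goes back to \citet{Nat87}. For intersection-closed classes this rule has the optimal noiseless PAC rate \citep{Dar15,Han16}. Reliable agnostic learning \citep{KKM12} and positive-only learning \citep{BMMZ26} allow a small mass of false positives. That guarantee is too weak here, since agents can move to a false positive of mass zero.

\item \textbf{Learning with noise.} Rates for ordinary classification under margin conditions were studied by \citet{MN06} and, for Tsybakov noise, settled by \citet{HWX26}. Closer to our requirement is pointwise-competitive selective classification \citep{WE15,GE19}, where the learner abstains wherever concepts of nearly minimal empirical error disagree. The one-sided version of that rule is the quadratic baseline discussed at the end of Section~\ref{sec:main}.

\item \textbf{Code sparsification.} The VC-dimension of the union closure of a set family is known as its non-redundancy. Using the entropy method of \citet{Gil22}, \citet{BG25} showed that deleting a number of points nearly linear in this quantity leaves few small members. \citet{LMW26} sharpened this line of results. Proposition~\ref{prop:cert} is a relative of these decomposition theorems. It lists large subsets of the members rather than the members themselves, which is all that the filter needs.

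\item \textbf{Adaptive data analysis.} The principle that a stable randomized selection cannot overfit was developed for adaptive data analysis by \citet{DFH15}. Inequality \eqref{eq:down} is an instance of this principle, which we prove directly in order to obtain the right dependence on the margin.
\end{itemize}

\end{document}
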